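# DIMENSION-FREE OPTIMALITY OF GENERALIZED ITERATIVE SCALING AMONG DETERMINISTIC MATRIX–VECTOR METHODS

Claude

*Autonomous unpublished manuscript*

Suppose that a linear family lies within I-divergence $D$ of the starting distribution, on a finite sample space of unrestricted size. For deterministic methods that see the constraints only through $n$ rounds of matrix–vector products, the minimax I-divergence of the prescribed moments from the fitted ones is exactly $D/(n+1)$, and averaged generalized iterative scaling attains it. For squared Hellinger distance and $D\le n\log n$, the minimax error has order $D/(n\log n)$. A lower bound of this order holds already for scaling a matrix to two marginals.

*AMS subject classifications.* 62B10, 65K10, 68Q17.

*Key words and phrases.* Generalized iterative scaling, I-projection, Sinkhorn's algorithm, acceleration, oracle complexity.

**1. Introduction.** Let $Q$ be a positive probability distribution (PD) on a finite set $\mathscr X$. Let $f_i$, $i\in\mathscr Y$, be finitely many nonnegative functions with $\sum_i f_i(x)=1$, and let $a$ be a positive PD on $\mathscr Y$. We write

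$$(pf)_i=\sum_x p(x)f_i(x),\qquad (fu)(x)=\sum_i f_i(x)u_i. \tag{1}$$

Assume that the linear family $\mathscr L=\{P: Pf=a\}$ is nonempty, and denote by $P^*$ the I-projection of $Q$ on it. Darroch and Ratcliff [8] approximate $P^*$ by generalized iterative scaling,

$$P_0=Q,\qquad P_{j+1}(x)\propto P_j(x)\prod_i\left(\frac{a_i}{(P_jf)_i}\right)^{f_i(x)}. \tag{2}$$

Each step requires one product of each kind in (1).

Csiszár [7] recognized (2) as an alternation of two I-projections on $\mathscr X\times\mathscr Y$. By the Pythagorean identity [6], the divergences between successive projections add up to at most $I(P^*\|Q)$. The constraints are therefore met within $I(P^*\|Q)/n$ after $n$ steps. This guarantee involves neither the size of the sample space nor the conditioning of the constraints. Similar bounds are known for Sinkhorn's algorithm [2, 14], and for the reverse divergence $I(P_nf\|a)$ from the theory of mirror descent [4].

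For smooth optimization in Euclidean space, momentum improves the rate $1/n$ to $1/n^2$. Accelerated versions of iterative scaling have accordingly been proposed [5, 12, 17], but without a $1/n^2$ guarantee depending on $I(P^*\|Q)$ alone. Acceleration is known to be impossible for general objectives that are smooth relative to a suitably constructed Bregman function [10], or relative to the entropy [1]. The objectives constructed there, however, do not come from a linear family. They leave open whether the two linear operations (1) can be put to better use than in (2).

We answer this question for deterministic methods. When the fit is measured by $I(a\|Pf)$, no method improves the worst-case guarantee of averaged iterative scaling, even by a constant factor. When it is measured by squared Hellinger distance, a factor $\log n$ can be gained, and no more. The lower bounds use large sample spaces, and do not exclude faster rates with additional factors depending on $|\mathscr X|$.

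**2. The results.** An *$n$-round method* knows $\mathscr X$, $\mathscr Y$, $Q$ and $a$, but learns about $f$ only through (1). In each round it obtains at most $s$ products $pf$, and then at most $s$ products $fu$. The real vectors $p$ and $u$ are arbitrary deterministic functions of the earlier answers. After the last round it outputs a PD $P$. Here $s\ge1$ is any fixed integer. Our upper bounds use $s=1$, and our lower bounds hold for every $s$.

Let $\mathscr I(D)$ be the class of all problems, of any finite size, with $I(P^*\|Q)\le D$. Logarithms are natural. For nonnegative vectors put

$$H(b,b')=\sum_i\bigl(\sqrt{b_i}-\sqrt{b'_i}\bigr)^2 .$$

Merging points does not increase $H$. For PD's, $H$ is at most the I-divergence taken in either order.

THEOREM 1. (a) *For every $n\ge0$ and $D>0$, the least worst-case value of $I(a\|Pf)$ on $\mathscr I(D)$, over all $n$-round methods, equals $D/(n+1)$. It is attained by $P=(P_0+\dots+P_n)/(n+1)$, with $P_j$ as in* (2).

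(b) *Fix $n$. For every $n$-round method there are problems with $|\mathscr X|=N$ and uniform $Q$ on which*

$$I(Pf\|a)\ge(1-o(1))\frac{\log N}{n+1},\qquad N\to\infty.$$

THEOREM 2. *There are absolute constants $c,C>0$ with the following property. For $n\ge2$ and $0<D\le n\log n$, the least worst-case value of $H(a,Pf)$ on $\mathscr I(D)$, over all $n$-round methods, lies between $cD/(n\log n)$ and $CD/(n\log n)$.*

In *matrix scaling*, positive PD's $\mu$ on $\mathscr X$ and $\nu$ on $\mathscr Y$ are known. An unknown PD $K$ on $\mathscr X\times\mathscr Y$ is accessible through products of the matrix $K$, or its transpose, with vectors. The output consists of nonnegative vectors $u,v$, defining $\pi(x,y)=u(x)K(x,y)v(y)$ with marginals $\pi_{\mathscr X},\pi_{\mathscr Y}$. Let $\mathscr S(D)$ be the class of such problems in which some PD with marginals $\mu,\nu$ has I-divergence at most $D$ from $K$. Put

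$$C_n=\log3+(n+1)\log(36(n+2)).$$

THEOREM 3. *Consider a deterministic matrix scaling method that uses $n\ge1$ products.*

(a) *For $0<D\le C_n$, there is a problem in $\mathscr S(D)$ on which*

$$H(\mu,\pi_{\mathscr X})+H(\nu,\pi_{\mathscr Y})\ge \frac{D}{60\,C_n}.$$

*For $D=C_n$, one can take $\mu,\nu$ uniform and $K$ positive, with $\log(\max K/\min K)\le C_n$.*

(b) *Suppose that the output always has one of the two prescribed marginals exactly. Then, for every $D>0$, the supremum of $I(\mu\|\pi_{\mathscr X})+I(\nu\|\pi_{\mathscr Y})$ on $\mathscr S(D)$ is at least $D/(2n+2)$. For Sinkhorn's algorithm it is at most $2D/n$.*

We first derive the known bounds for iterative scaling. We then prove the lower bounds, and finally construct the method of Theorem 2.

*The bounds for iterative scaling.* For a positive PD $R$ on $\mathscr X$ and a vector $v$ on $\mathscr Y$, let $R^v=Z^{-1}Re^{fv}$, where $Z$ is the normalizing constant. Since $P^*f=a$,

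$$I(P^*\|R)-I(P^*\|R^v)=g_R(v),\qquad g_R(v)=\sum_i a_iv_i-\log Z. \tag{3}$$

The step (2) corresponds to $v=\log(a/Rf)$. For this choice, the inequality of arithmetic and geometric means gives $Z\le1$, so that

$$g_R(v)\ge I(a\|Rf). \tag{4}$$

Hence $\sum_{j=0}^n I(a\|P_jf)\le D$ on $\mathscr I(D)$. Convexity yields the upper bound in Theorem 1(a).

Let $\pi^0=K,\pi^1,\dots$ be the Sinkhorn iterates. For $j\ge1$, the error of $\pi^j$ in Theorem 3(b) is $e_j=I(\pi^{j+1}\|\pi^j)$, and $\sum_j e_j\le D$ by the Pythagorean identity. Passing to marginals twice gives

$$e_j\ge I(\pi^{j+1}\|\pi^{j+2})\ge e_{j+2}.$$

Thus $e_n\le D/\lceil n/2\rceil\le 2D/n$.

*Matrices that reveal themselves slowly.* Take two sets of $N$ points, called *sides*, and *levels* $1,\dots,J$. Even levels belong to the first side and odd levels to the second. The levels have positive weights $w_l$, which sum to 1 on each side. Put

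$$T_l=\{l,l+2,\dots\}\cap\{1,\dots,J\},\qquad W_l=\sum_{j\in T_l}w_j.$$

For levels of opposite parity, let numbers $\kappa(l,l')=\kappa(l',l)\ge0$ be given such that:

(A) for each $l$, the value $\kappa(l,l')$ is the same for all $l'\in T_{l+3}$;

(B) for each $l\ge2$, the sum $\sum_{j\in T_l}w_j\kappa(j,l')$ is the same for all $l'\in T_{l+1}$.

Write $\langle\cdot\rangle$ for the average over a side. An *allocation* consists of functions $m_l\ge0$, each defined on the side of level $l$, which sum to 1 at every point and satisfy $\langle m_l\rangle=w_l$. A point is *pure, of level $l$*, if $m_l=1$ there. An allocation defines the matrix

$$\Gamma(x,y)=\sum_{l\text{ even}}\ \sum_{l'\text{ odd}}m_l(x)m_{l'}(y)\kappa(l,l'). \tag{5}$$

LEMMA. *Suppose that a deterministic procedure multiplies $\Gamma$ by vectors in $p\le J-2$ passes. Each pass has at most $s$ adaptively chosen vectors, on the first side in odd passes and on the second side in even passes. The procedure then outputs at most one vector on each side. There is an allocation for which:*

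(i) *all but at most $N_0=J(sp+2)$ points are pure;*

(ii) *for each output vector $v$, the ratio $\langle m_lv\rangle/w_l$ is the same for all levels $l>p$ on its side.*

PROOF. We choose $m_l$ just before pass $l$ if $l\le p$. The remaining $m_l$ are chosen, in increasing order, after the output. Put

$$r_l=1-m_{l-2}-m_{l-4}-\cdots.$$

Consider the functions $m$ with $0\le m\le r_l$ that satisfy

$$\langle mv\rangle/w_l=\langle r_lv\rangle/W_l \tag{6}$$

for $v=1$ and for every vector $v$ submitted or output so far on this side. They form a polytope containing $(w_l/W_l)r_l$. Let $m_l$ be one of its vertices.

The equation for $v=1$ gives $\langle m_l\rangle=w_l$ inductively, and it forces $m_l=r_l$ at the last level of each side. There are at most $sp+2$ equations, so $m_l$ equals either 0 or $r_l$ at all but $sp+2$ points. This proves (i).

Equation (6) also shows that $\langle r_{l+2}v\rangle/W_{l+2}=\langle r_lv\rangle/W_l$ whenever $l+2\le J$. Consequently, once a vector has appeared, all levels chosen later on its side have the same ratio (6). This proves (ii).

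It remains to show that the products can be supplied before the allocation is complete. Let $v$ be submitted in pass $t$. Whatever the later choices, we shall have

$$\langle m_lv\rangle=w_l\bar v\quad(l\in T_{t+1}),\qquad \bar v=\langle r_{t+1}v\rangle/W_{t+1},$$

and $\bar v$ is already known. By (5), the required product is $N\sum_{l'}m_{l'}\varphi(l')$, where

$$\varphi(l')=\sum_{l=t-1,t-3,\dots}\langle m_lv\rangle\kappa(l,l')+\bar v\sum_{l\in T_{t+1}}w_l\kappa(l,l').$$

By (A) and (B), $\varphi$ is constant on $T_{t+2}$. The product therefore equals

$$N\Bigl(\sum_{l'=t,t-2,\dots}m_{l'}\varphi(l')+r_{t+2}\,\varphi(t+2)\Bigr).$$

This involves only $m_1,\dots,m_t$, which have been chosen. $\square$

*A difficult linear family.* Put $h=n+1$. Choose $0<\delta\le1/4$ and $\alpha>0$ with $\tau=(h+1)\alpha\le1/2$, and put $\lambda=\delta\alpha$. We use the lemma with $p=2n$ and $J=2h+2$. For $j=1,\dots,h+1$, call level $2j$ the $j$th *state class* and level $2j-1$ the $j$th *constraint class*. Write $*$ for the index $h+1$.

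Constraint classes $j\le h$ have weight $\alpha$, and constraint class $*$ has weight $1-h\alpha$. State classes $j\le h$ have weight $\lambda^{j-1}(1-\lambda)$, and state class $*$ has weight $\lambda^h$.

Let $A_j$ be the weight distribution of the constraint classes, conditioned on $\{j,\dots,*\}$, and let $\mathbf e_j$ be the point mass at $j$. Define

$$b_j=(1-\delta)\mathbf e_j+\delta A_{j+1},\qquad F_j=\frac{b_j-\lambda b_{j+1}}{1-\lambda}\qquad(j\le h), \tag{7}$$

with $b_*=F_*=\mathbf e_*$. The PD $b_{j+1}$ is supported on $\{j+1,\dots,*\}$, where $A_{j+1}\ge\alpha$. Hence $\lambda b_{j+1}\le\delta A_{j+1}$, and each $F_j$ is a PD. Set

$$\kappa(2j,2l-1)=F_j(l)/w_{2l-1}.$$

Condition (A) holds because $F_j$ vanishes on classes $l<j$, and is proportional to the weights on classes $l\ge j+2$. For (B) at even levels, note that

$$\sum_{j'\ge j}w_{2j'}F_{j'}=\lambda^{j-1}b_j,$$

which is proportional to the weights on classes $l\ge j+1$. For (B) at odd levels, note that $F_{j'}(\{j,\dots,*\})=1$ whenever $j'\ge j$.

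Take $N\ge2N_0\lambda^{-h}$ and $0<\eta\le1$. Let $\mathscr X$ and $\mathscr Y$ be the two sides, each enlarged by a point 0. Both $Q$ and $a$ give mass $1-\eta$ to 0 and mass $\eta/N$ to every other point. If $\eta=1$, the extra points are omitted. Let $f_0$ be the indicator of 0. For $y\ne0$, put $f_y(0)=0$ and $f_y(x)=\Gamma(x,y)/N$ when $x\ne0$. These functions sum to 1, and products with $f$ reduce to products with $\Gamma$. Given an $n$-round method, we use the allocation supplied by the lemma.

We first check that $\mathscr L$ is nonempty and close to $Q$. For $j\le h$,

$$A_j=\beta_jb_j+(1-\beta_j)A_{j+1},\qquad \beta_j=\frac{\alpha}{(1-\delta)W_{2j-1}}\le1,$$

and $b_j=(1-\lambda)F_j+\lambda b_{j+1}$. Thus $A_1$ is a convex combination $\sum_j\rho_jF_j$. Each state class has weight at least $\lambda^h$, and hence at least $N\lambda^h/2$ pure points. Spread mass $\eta\rho_j$ uniformly over the pure points of state class $j$, and put mass $1-\eta$ at 0. The resulting PD belongs to $\mathscr L$, and its density with respect to $Q$ is at most $2\lambda^{-h}$ away from 0. Therefore

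$$I(P^*\|Q)\le\eta\log(2\lambda^{-h}). \tag{8}$$

Now let $P$ be the output. Put $M=1-P(0)$ and $M_j=\sum_{x\neq0}P(x)m_{2j}(x)$. Let $G$ be the set of pure points of constraint class $*$. By (ii), $M_h$ and $M_*$ are in the ratio $(1-\lambda):\lambda$, so

$$M_hF_h+M_*F_*=(M_h+M_*)b_h.$$

We have $b_h(*)=\delta$. Since $b_j(*)$ increases with $j$, also $F_j(*)\le b_j(*)\le\delta$ for $j<h$. Finally, $(Pf)(G)\le\sum_jM_jF_j(*)$ and $N_0/N\le\alpha$. We obtain

$$(Pf)(G)\le\delta M,\qquad a(G)\ge(1-\tau)\eta. \tag{9}$$

Write $G^c=\mathscr Y\setminus(G\cup\{0\})$. Then $(Pf)(G^c)\ge(1-\delta)M$ and $a(G^c)\le\tau\eta$.

*The lower bounds in Theorems 1 and 2.* For PD's $a,b$ and any vector $u$,

$$I(a\|b)\ge\sum_i a_iu_i-\sum_i b_i(e^{u_i}-1).$$

Take $b=Pf$, with $u=\log(1/(4\delta))$ on $G$, $u=-1$ on $G^c$, and $u_0=0$. The second sum is at most

$$M/4-(1-e^{-1})(1-\delta)M\le0.$$

Hence

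$$I(a\|Pf)\ge\eta\bigl[(1-\tau)\log(1/(4\delta))-1\bigr].$$

Choose $\eta=D/\log(2\lambda^{-h})$, which is less than 1 for small $\delta$. By (8), the problem belongs to $\mathscr I(D)$. Letting first $\delta\to0$ and then $\alpha\to0$, the lower bound tends to $D/h$. This completes the proof of Theorem 1(a).

For Theorem 1(b), take $\eta=1$ and fix $\delta$. For large $N$, define $\alpha$ by $N=2N_0(\delta\alpha)^{-h}$. Merging the points of $G$, and those of $G^c$, gives

$$I(Pf\|a)\ge(1-\delta)\log(1/\tau)-\log2=\frac{1-\delta}{h}\log N-O(1).$$

The remainder depends only on $n,s,\delta$. Since $\delta$ is arbitrary, the assertion follows.

For Theorem 2, take $\delta=1/16$, $\tau=1/2$, and again $\eta=D/\log(2\lambda^{-h})$. Now $\lambda^{-1}=32(n+2)$, so $\eta<1$. If $M\le2\eta$, the contribution of $G$ to $H(a,Pf)$ is at least

$$\bigl(\sqrt{\eta/2}-\sqrt{\eta/8}\bigr)^2=\eta/8.$$

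If $M>2\eta$, that of $G^c$ is at least $(\sqrt{15\eta/8}-\sqrt{\eta/2})^2>\eta/8$. Thus

$$H(a,Pf)\ge\frac{D}{8[\log2+(n+1)\log(32(n+2))]}.$$

*The lower bounds in Theorem 3.* Any $n$ products can be grouped into at most $n$ alternating passes. We use the lemma with $p=s=n$, $h=n+1$ and $J=h+2$, taking as first side the one on which the method begins.

Give the levels $1,\dots,h$ weight $\alpha$, where $\tau=(h+1)\alpha\le1/12$. The last level of each side receives the remaining weight. Choose $0<\lambda\le\alpha/3$, and set

$$\kappa(l,l')=\lambda^l\quad(l'\ge l+3),\qquad \kappa(h,h+1)=\lambda^h,\qquad\kappa(h+1,h+2)=\lambda^{h+1}.$$

For $l=h-1,\dots,1$, define recursively

$$\kappa(l,l+1)=\lambda^l+\frac1\alpha\sum_{j\in T_{l+2}}w_j\bigl[\kappa(j,l+3)-\kappa(j,l+1)\bigr]. \tag{10}$$

Condition (A) is immediate. Condition (B) is trivial for $l\ge h$. For smaller $l$ it follows by downward induction: (A), and (B) at level $l+2$, make the sum constant on $T_{l+3}$, and (10) gives it the same value at $l+1$. The same induction shows that

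$$\tfrac12\lambda^l\le\kappa(l,l')\le\tfrac32\lambda^l\qquad(l<l'), \tag{11}$$

since the correction in (10) has absolute value at most $3\lambda^{l+1}/(2\alpha)\le\lambda^l/2$.

Take $N\ge N_0/\alpha$ and add a point 0 to each side as before. Both $\mu$ and $\nu$ give mass $1-\eta$ to 0 and are uniform elsewhere. Put $K(0,0)=1-\eta$, let $K$ vanish elsewhere in row and column 0, and let its remaining block be $c_0\Gamma$, of total mass $\eta$. The constant $c_0$ does not depend on the allocation.

By (11), the ratio of any two entries of $\Gamma$ is at most $3\lambda^{-h}$. Replacing this block of $K$ by a constant block of the same mass produces a PD with marginals $\mu,\nu$. Its I-divergence from $K$ is at most $\eta\log(3\lambda^{-h})$. We choose

$$\eta=D/\log(3\lambda^{-h}).$$

Let $M$ be the mass of the output $\pi$ away from $(0,0)$. Let $G\subset\mathscr X$ and $G'\subset\mathscr Y$ be the pure points of the last levels. Each has prescribed mass at least $(1-\tau)\eta$. Write $U_l$ for the sum, over the side of level $l$, of $m_l$ times the output vector on that side. By (ii), $U_{h+2}\le U_h/\alpha$. Consequently

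$$\pi(G\times G')\le c_0U_{h+2}U_{h+1}\lambda^{h+1}\le\frac\lambda\alpha\,c_0U_hU_{h+1}\lambda^h\le\frac\lambda\alpha M. \tag{12}$$

For (a), take $\tau=1/12$ and $\lambda=\alpha/3$, so that $\eta=D/C_n$. By (12),

$$\pi_{\mathscr X}(G)+\pi_{\mathscr Y}(G')\le4M/3.$$

One of the two terms is at most $2M/3$. If $M\le\eta$, the corresponding set contributes at least

$$\bigl(\sqrt{11/12}-\sqrt{2/3}\bigr)^2\eta>\eta/60$$

to the error. If $M>\eta$, its complement within that side contributes at least $(\sqrt{1/3}-\sqrt{1/12})^2\eta=\eta/12$. The last assertion of (a) is the case $\eta=1$.

For (b), take $\lambda=\alpha^2$, with $\alpha$ small enough that $\eta<1$. Suppose, by symmetry, that $\pi_{\mathscr X}=\mu$. Then $M=\eta$, and the rows outside $G\cup\{0\}$ carry mass at most $\tau\eta$. By (12), $\pi_{\mathscr Y}(G')\le(\tau+\alpha)\eta$. Hence

$$I(\nu\|\pi_{\mathscr Y})\ge\eta\Bigl[(1-\tau)\log\frac1{\tau+\alpha}-\log2\Bigr].$$

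As $\alpha\to0$, this tends to $D/(2h)$. Theorem 3 is proved.

*The upper bound in Theorem 2.* Write $\mathsf E$ for expectation under $a$, and $r_P=Pf/a$ for any PD $P$. Let $\psi(z)=z^2/2$ for $|z|\le1$ and $\psi(z)=|z|-1/2$ otherwise. Put $\Psi(P)=\mathsf E\,\psi(r_P-1)$. An elementary comparison of the integrands gives

$$\tfrac12H(a,Pf)\le\Psi(P)\le3H(a,Pf). \tag{13}$$

Fix $L\ge1$ and put $\gamma=2^{-16}e^{-7L}$. The method maintains two PD's, a center $R$ and a candidate $P$, both initially equal to $Q$. In each iteration let

$$\varepsilon=\Psi(P),\qquad u=-\psi'(r_P-1).$$

The method stops if $\varepsilon=0$. Otherwise it performs the first applicable step below.

1. If $I(a\|Rf)\ge L\varepsilon$, apply (2) to $R$.
2. Put $V=\{i:r_R(i)>160L\}$, $v=L(u-2\cdot1_V)$ and $S=R^v$. If $g_R(v)\ge L\varepsilon/4$, replace $R$ by $S$.
3. Replace $P$ by $(1-\gamma)P+\gamma S$.

An iteration costs one round. Indeed, one product $pf$ brings $Rf$ and $Pf$ up to date, and one product with a vector on $\mathscr Y$ suffices for the update.

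By (3) and (4), steps 1 and 2 decrease $I(P^*\|R)$ by at least $L\varepsilon/4$. We shall show that step 3 replaces $P$ by a PD $P'$ with

$$\Psi(P')\le(1-\gamma/4)\varepsilon. \tag{14}$$

Suppose that step 3 is taken. From the definition of $u$,

$$|u|\le1,\qquad \mathsf Eu^2\le2\varepsilon,\qquad\mathsf Eu(1-r_P)\ge\varepsilon. \tag{15}$$

Since step 1 was not taken, $H(a,Rf)<L\varepsilon$. On $V$ we have $(\sqrt{r_R}-1)^2\ge40L$, so $a(V)\le\varepsilon/40$. Moreover,

$$g_R(v)=I(S\|R)+\mathsf Ev(1-r_S).$$

Since step 2 was not taken, it follows that

$$\mathsf Eu(1-r_S)+2(Sf)(V)\le\varepsilon/4+2a(V). \tag{16}$$

We also need to know that $Sf$ is close to $Pf$. We have $-3L\le v\le L$ and $\mathsf Ev^2\le5L^2\varepsilon$. The inequality $r\le2+2(\sqrt r-1)^2$ then gives $\mathsf Er_Rv^2\le28L^3\varepsilon$. Therefore

$$H(Sf,Rf)\le I(R\|S)\le\sum_xR(x)\bigl(e^{fv}-1-fv\bigr)(x)\le\tfrac12e^L\,\mathsf Er_Rv^2\le14L^3e^L\varepsilon.$$

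By (13) and the triangle inequality for $\sqrt H$,

$$H(Sf,Pf)\le3(14L^3e^L+L+2)\varepsilon\le51L^3e^L\varepsilon. \tag{17}$$

Put $d=r_S-r_P$, and consider the remainder

$$\Delta=\psi(r_P-1+\gamma d)-\psi(r_P-1)+\gamma ud.$$

Where $r_P\ge4$, both arguments of $\psi$ are at least 1, so $\Delta=0$. At the other points of $V$, the Lipschitz property of $\psi$ gives $\Delta\le2\gamma(r_S+4)$. At all remaining points, $S\le e^{4L}R$ implies that both $r_S$ and $r_P$ are at most $160Le^{4L}$. There,

$$\Delta\le\tfrac12\gamma^2d^2\le320Le^{4L}\gamma^2(\sqrt{r_S}-\sqrt{r_P})^2.$$

Taking expectations, and using (15)–(17) together with $L^2\le e^L$, we find

$$
\begin{aligned}
\Psi(P')&\le\varepsilon+\gamma\bigl[\mathsf Eu(1-r_S)-\varepsilon+2(Sf)(V)+8a(V)\bigr]+2^{14}e^{7L}\gamma^2\varepsilon\\
&\le\varepsilon+\gamma\bigl[-3\varepsilon/4+10a(V)\bigr]+\gamma\varepsilon/4\\
&\le(1-\gamma/4)\varepsilon.
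\end{aligned}
$$

This proves (14).

For $n\ge e^{14}$, run $n$ iterations with $L=(\log n)/14$, so that $\gamma=2^{-16}n^{-1/2}$. The value of $\Psi(P)$ never increases. Denote its final value by $\varepsilon_n$. If at least half of the iterations change $R$, then

$$\varepsilon_n\le\frac{8D}{Ln}=\frac{112D}{n\log n}.$$

Otherwise (14) applies at least $n/2$ times. Initially $\Psi(Q)\le3I(a\|Qf)\le3D$, so in this case

$$\varepsilon_n\le3D\exp(-2^{-19}\sqrt n).$$

For $n<e^{14}$, output $Q$, which satisfies $H(a,Qf)\le D$. By (13), the upper bound in Theorem 2 follows in all cases. The method does not need to know $D$.

**3. Discussion.** The lower bounds concern only the fit to the constraints, and impose no condition on $I(P\|Q)$. Since $I(P^*\|P)\ge I(a\|Pf)$, they apply also to the approximation of $P^*$ itself. The upper bounds are claims about the fit only.

One round suffices to evaluate the function $P\mapsto I(Pf\|a)$ and its gradient. This function dominates $H(a,Pf)$. Theorem 2 therefore rules out a guarantee of the form $O(D/n^{1+\epsilon})$, with $\epsilon>0$, for any deterministic first-order method applied to it, including the accelerated Bregman methods of [12, 17].

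The same function is convex and 1-smooth relative to the entropy. For that class of functions on the simplex with $N$ vertices, Aguirre and Ostrovskii [1] proved the lower bound $1/(4(n+1))$, against the upper bound $(\log N)/n$ of mirror descent. They expected that the factor $\log N$ could be recovered. Theorem 1(b) recovers it for fixed $n$ and $N\to\infty$, with a constant that is sharp up to the factor $n/(n+1)$.

The improvement in Theorem 2 is not achieved by (2) itself. Let $n\ge1$, $D\le1$, $m=\sqrt D$ and $t=1/(2\sqrt n)$. Take $Q$ uniform on $\{-1,1\}$, with

$$f_\pm(x)=(1\pm tx)/2,\qquad a_\pm=(1\pm tm)/2.$$

This problem belongs to $\mathscr I(D)$. Writing $P_j(x)\propto e^{\theta_jx}$, we have

$$\theta_{j+1}-\theta_j=t\bigl[\operatorname{artanh}(tm)-\operatorname{artanh}(t\tanh\theta_j)\bigr].$$

By induction, the first $n$ increments lie between 0 and $m/(3n)$. Every mixture $P$ of $P_0,\dots,P_n$ thus has mean at most $m/3$, and $H(a,Pf)\ge D/(36n)$. The constants in our faster method are large, however, and its purpose is to identify the minimax order.

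The lemma follows the resisting-oracle principle used by Nemirovsky [16] for linear equations. The rotations available there would destroy nonnegativity, and we replace them by the allocations (6). The oracle complexity of packing and covering programs is studied in [9]. Classes that cannot be distinguished in few rounds also underlie the lower bounds of Kuhn, Moscibroda and Wattenhofer [13] for distributed matching and covering. Their bound in terms of the maximum degree loses a logarithm, as Theorem 2 does. Bar-Yehuda, Censor-Hillel and Schwartzman [3] matched it for vertex cover by taking long multiplicative steps. Our faster method combines that idea with a Frank–Wolfe step [11], and with the distinction between serious and null steps in bundle methods; cf. [15].

For many familiar algorithms, the difficult problem can be fixed in advance. Suppose that every submitted or output vector is obtained by applying a common function, at each point, to the values of $Q$ or $a$ and of the earlier answers at that point. Choose rational weights and an allocation in which all points are pure. By induction, the answers in pass $t$ are constant on the levels in $T_{t+2}$, so (ii) holds automatically. The lower bounds in Theorems 1(a) and 2 then hold even if these common functions, and in particular the step sizes and momentum coefficients, are random or are tuned with full knowledge of $f$. We have not proved a lower bound for general randomized methods, which may treat otherwise indistinguishable points differently.

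Finally, for fixed $s$, the problems used in Theorems 2 and 3(a) can be taken to have $\log|\mathscr X|=O(n\log n)$. It is in this regime that the bound supplied by I-divergence geometry cannot be improved by more than a logarithmic factor.

## REFERENCES

[1] AGUIRRE, J. M. and OSTROVSKII, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[2] ALTSCHULER, J., WEED, J. and RIGOLLET, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Adv. Neural Inf. Process. Syst.* **30**.

[3] BAR-YEHUDA, R., CENSOR-HILLEL, K. and SCHWARTZMAN, G. (2017). A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *J. ACM* **64**(3).

[4] BAUSCHKE, H. H., BOLTE, J. and TEBOULLE, M. (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.* **42** 330–348.

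[5] CHEN, L. and XU, Z. (2026). Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267.

[6] CSISZÁR, I. (1975). *I*-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

[7] CSISZÁR, I. (1989). A geometric interpretation of Darroch and Ratcliff's generalized iterative scaling. *Ann. Statist.* **17** 1409–1413.

[8] DARROCH, J. N. and RATCLIFF, D. (1972). Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* **43** 1470–1480.

[9] DIAKONIKOLAS, J. and KORNOWSKI, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[10] DRAGOMIR, R.-A., TAYLOR, A. B., D'ASPREMONT, A. and BOLTE, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.* **194** 41–83.

[11] FRANK, M. and WOLFE, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

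[12] HANZELY, F., RICHTÁRIK, P. and XIAO, L. (2021). Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* **79** 405–440.

[13] KUHN, F., MOSCIBRODA, T. and WATTENHOFER, R. (2016). Local computation: Lower and upper bounds. *J. ACM* **63**(2).

[14] LÉGER, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* **84** 1843–1855.

[15] LEMARÉCHAL, C., NEMIROVSKII, A. and NESTEROV, Y. (1995). New variants of bundle methods. *Math. Program.* **69** 111–147.

[16] NEMIROVSKY, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* **8** 153–175.

[17] RAUS, M., ELSHIATY, Y. and PETRA, S. (2024). Accelerated Bregman divergence optimization with SMART: An information geometric point of view. arXiv:2401.05196.
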